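\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Scaling Up Robust MDPs Without Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tamar, Xu and Mannor showed that a large robust Markov decision process (MDP) can be treated with linear function approximation when its discounted transition laws are dominated by one exploration kernel. We prove that under this condition the problem can be solved with no features at all. Given a simulator, the optimal robust value and a near-optimal action at any state can be computed to accuracy $\eps$ in expected time $(2H/\eps)^{O(\log (b+1))}$. Here $H$ is the effective horizon and $b$ is the number of outcomes whose probabilities the controller or nature can affect. The bound does not involve the state space, and the uncertainty sets may have any shape. We also prove that the exponent $\log b$ is optimal. For an arbitrary robust MDP the exponent is multiplied by a factor that measures the failure of domination, and a linear dependence on this factor is unavoidable. As an application, robust optimal stopping with arbitrary path dependence is solvable in time polynomial in both the horizon and $1/\eps$, for fixed $b$ and under the domination condition.
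\end{abstract}

\section{Introduction}
A robust MDP \cite{iyengar,nilim} models a sequential decision problem whose transition probabilities are known only up to an uncertainty set. Its worst-case value satisfies a Bellman equation, so small instances can be solved by dynamic programming. Instances of practical interest usually have far too many states for this.

Tamar, Xu and Mannor \cite{txm} initiated the study of \emph{large-scale} robust MDPs. They assumed that every discounted transition law in the uncertainty set is dominated, on non-terminal states, by $\beta$ times an exploration kernel, for some $\beta<1$. Under this assumption they proved that projected value iteration with linear features converges. The exemption of terminal states matters: it lets the assumption cover optimal stopping, which was their main application. Later work designed special uncertainty sets for function approximation \cite{zhou}, or replaced domination by approximate closure of the features under Bellman updates \cite{mandal}. All these guarantees contain an approximation error, which is determined by the features and does not decrease with computation.

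This paper asks whether such problems can be \emph{solved}, to any prescribed accuracy, at a cost that is polynomial in the horizon and the inverse accuracy and independent of the number of states. We show that domination makes this possible. In \cite{txm} it is used to obtain a contraction in a weighted Euclidean norm. We use a different consequence: the robust Bellman operator is a linear transition operator minus an \emph{order-preserving} map. Our contributions are these:
\begin{enumerate}
\item An algorithm that solves every dominated robust MDP with $b$ outcomes per state in time $(2H/\eps)^{O(\log(b+1))}$ (Theorem \ref{thm:main}). It handles control as well as policy evaluation, and needs no convexity or smoothness.
\item An extension to all robust MDPs, with an exponent that grows linearly in a measure of the violation of domination (Corollary \ref{cor:general}).
\item Lower bounds showing that the dependence of the exponent on each of these two parameters is optimal (Theorem \ref{thm:lower}).
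\item Applications to robust stopping, nested expectations and option pricing.
\end{enumerate}
These are complexity results. The absolute constant in our exponent is very large, and we do not propose the algorithm for practical use.

\section{Background}
This section fixes the model and reviews planning by simulation.

\subsection{Robust Markov Decision Processes}
The state space $\cX$ is an arbitrary measurable space, and all functions on it are bounded and measurable. The action set $\cU$ is finite, rewards satisfy $|r(x,u)|\le1$, and $\gamma$ is the discount factor. Each state $x$ has $b$ \emph{outcomes}, which are probability distributions $P_1(\cdot|x),\dots,P_b(\cdot|x)$ on $\cX$. After action $u$, nature picks $\theta$ from a nonempty set
\[
\Theta(x,u)\subset\Big\{\theta\in\R^b:\ \theta\ge0,\ \textstyle\sum_j\theta_j\le1\Big\}.
\]
With probability $\theta_j$ the next state is drawn from $P_j(\cdot|x)$. With the remaining probability the process terminates and earns nothing more. Taking the $P_j$ to be point masses gives every rectangular robust MDP in which at most $b$ non-terminal states can follow a given state. In general the $P_j$ may be continuous and high dimensional.

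The optimal robust value function $V$ is the solution of $V=TV$ \cite{iyengar,nilim}, where
\begin{equation}\label{eq:bellman}
Tv(x)=F_x\big(P_1v(x),\dots,P_bv(x)\big),\qquad
F_x(y)=\max_{u\in\cU}\Big\{r(x,u)+\gamma\inf_{\theta\in\Theta(x,u)}\theta^\top y\Big\}.
\end{equation}
We write $\vec v(x)=(v(x),P_1v(x),\dots,P_bv(x))$, with coordinates numbered $0,\dots,b$. The maximum norm of a vector is $|\cdot|$, and the supremum norm of a function is $\|\cdot\|$. The \emph{error} of a random estimate $\hat y$ of $y$ means $(\E|\hat y-y|^2)^{1/2}$.

\subsection{Planning by Simulation}
A planner is given a state and must return its value, or an action. In one unit of time it may draw from some $P_j(\cdot|x)$, evaluate $F_x$ and a maximizing action at a point, toss a coin of given bias, or perform an arithmetic operation on real numbers. Evaluating $F_x$ is the inner problem of robust dynamic programming, which the method of \cite{txm} also has to solve.

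Sparse sampling \cite{kmn} plans at a cost independent of $\cX$ but exponential in the horizon, and this is unavoidable for general MDPs. Multilevel Picard methods \cite{mlp} are polynomial in $1/\eps$ for semilinear equations. Their version for Bellman equations \cite{beck} costs $\eps^{-c}$, but the guaranteed exponent $c$ is unbounded as $\gamma\to1$. For optimal stopping without uncertainty, the bound of Chen and Goldberg \cite{cg} is polynomial in the horizon for each fixed $\eps$, but exponential in a power of $1/\eps$. For robust stopping there are methods based on duality and regression \cite{laeven}. We know of no earlier bound for dominated robust MDPs that is polynomial in both the horizon and $1/\eps$, even for $b=2$.

We borrow several standard devices: multilevel Monte Carlo \cite{heinrich,giles} and its recursive use \cite{mlp,beck}, mixed differences \cite{mimc}, proximal steps \cite{rock}, and Poisson thinning \cite{lewis}. The new ingredient is the system of equations in Section \ref{sec:grid}.

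\section{Robust Planning under Domination}
We first state the main result. We then replace the Bellman equation by a small grid of well-conditioned equations. Section \ref{sec:sampling} solves these by sampling.

\begin{assumption}\label{ass:dom}
There are a known $\beta\in(0,1)$ and weights $p_j(x)\ge0$, which the planner can read, such that $\sum_jp_j(x)\le\beta$ and $\gamma\theta_j\le p_j(x)$ for all $x,u,j$ and all $\theta\in\Theta(x,u)$.
\end{assumption}

For a fixed policy and point-mass outcomes, this is Assumption 2 of \cite{txm} with $p=\beta\hat P$, where $\hat P$ is the exploration kernel. For control we require the same kernel to serve all actions, as it does in stopping problems. Put $H=1/(1-\beta)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0$ with the following property. Under Assumption \ref{ass:dom}, for every $x\in\cX$ and $\eps\in(0,1]$, a randomized algorithm estimates $\vec V(x)$ with error at most $\eps$ in expected time
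\[
(2H/\eps)^{c_0\log(b+1)}.
\]
Within the same time per decision, it implements a policy whose robust value is at least $V-\eps$ at every state.
\end{theorem}

For the estimate of $\vec V$ we use only that $|F_x(0)|\le1$ and
\begin{equation}\label{eq:dom}
0\le F_x(y')-F_x(y)\le\sum_jp_j(x)(y'_j-y_j)\qquad\text{whenever }y'\ge y.
\end{equation}
This holds for each affine function in \eqref{eq:bellman}, and is preserved by infima and maxima.

\subsection{A Semilinear Form of the Bellman Equation}
Define
\[
P=\sum_jp_jP_j,\qquad L=I-P,\qquad \Psi=P-T.
\]
The Bellman equation becomes $LV+\Psi V=0$. Note that $L1\ge0$, that $L^{-1}$ preserves order, and that $L^{-1}1\le H$. For every constant $t\ge H$ we have $T(t)\le t$ and $T(-t)\ge-t$.

Call an operator \emph{admissible} if its value at $x$ is a function of $(P_jv(x))_{j\ge1}$ that satisfies \eqref{eq:dom}. Such an operator $\Psi'$ preserves order, and so does $P-\Psi'$. The operator $\Psi$ is admissible. Admissibility is preserved by shifting the argument, by averaging, and by applying $\clip(z;l,u)=\max\{l,\min\{z,u\}\}$ with fixed functions $l,u$.

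\begin{lemma}[Comparison]\label{lem:comp}
Let $\Psi'$ be admissible, let $c\ge0$ be a function, and put $\mathcal Nv=Lv+\Psi'v+cv$. Then $\mathcal Nv=f$ has a unique solution for every $f$, and $\mathcal Nu\le\mathcal Nv$ implies $u\le v$.
\end{lemma}
\begin{proof}
Let $T'=P-\Psi'$. By \eqref{eq:dom}, $T'u-T'v\le P(u-v)_+$. Hence $v\mapsto(T'v+f)/(1+c)$ is a $\beta$-contraction. If $\mathcal Nu\le\mathcal Nv$, then $(1+c)(u-v)\le\beta\|(u-v)_+\|$, so $(u-v)_+=0$.
\end{proof}

If $\Psi$ had Lipschitz constant $O(1/H)$, a trajectory would need to evaluate it only a few times, as in multilevel Picard methods. But the controller or nature may be able to terminate at every step, and then the Lipschitz constant is of order one.

Monotonicity offers a way around this. Bounds $U^-\le V\le U^+$ allow us to clip $\Psi$ to the range $[\Psi U^-,\Psi U^+]$. Summed along a trajectory, the length of this range is at most the sum of the absolute Bellman residuals of $U^\pm$, in expectation. So if we solve the clipped equation with residuals that are a small fraction of the current range, the range shrinks on average. The following construction carries this out so that every step is well conditioned.

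\subsection{A Grid of Fixed Point Equations}\label{sec:grid}
For integers $m,n\ge0$ we construct functions $U^\pm_{m,n}$ and a state-dependent \emph{tolerance} $\nu_{m,n}$. The \emph{scale} and the \emph{width} at node $(m,n)$ are
\[
\xi_{m,n}=8^m2^{-n}H,\qquad W_{m,n}=U^+_{m,n}-U^-_{m,n}.
\]
On the boundary, set $U^\pm_{m,0}=0$ for $m\ge0$, and set $U^\pm_{0,n}=\pm H$ and $\Psi_{0,n}=\Psi$ for $n\ge1$. For all $n\ge0$ let
\begin{equation}\label{eq:nu}
\nu_{0,n}=12H,\qquad \nu_{m,n}=\tfrac12\nu_{m-1,n}-LW_{m-1,n}\quad(m\ge1).
\end{equation}
For $n\ge1$ we use the notation
\[
\psi^\pm_{m,n}=\Psi_{m,n}U^\pm_{m,n},\qquad R^\pm_{m,n}=LU^\pm_{m,n}+\psi^\pm_{m,n},\qquad h_{m,n}=L^{-1}(\nu_{m,n}-\nu_{m,n-1}).
\]
Thus $R^\pm$ are residuals. By \eqref{eq:nu},
\begin{equation}\label{eq:h}
h_{0,n}=0,\qquad h_{m,n}=\tfrac12h_{m-1,n}-W_{m-1,n}+W_{m-1,n-1}.
\end{equation}

Now let $m,n\ge1$ and $\xi=\xi_{m,n}$. We clip and smooth the previous nonlinearity:
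\begin{equation}\label{eq:Psi}
\Psi_{m,n}v=\frac1{2\xi}\int_{-\xi}^{\xi}\clip\big(\Psi_{m-1,n}(v+t);\,\psi^-_{m-1,n},\,\psi^+_{m-1,n}\big)\,dt.
\end{equation}
This operator is admissible. Define the barriers
\begin{align*}
A^+&=\min\{U^+_{m,n-1}+6\xi,\ U^+_{m-1,n}+\xi\},&
B^+&=\max\{U^+_{m,n-1}+\tfrac16h_{m,n}-7\xi,\ U^-_{m-1,n}-\xi\},\\
A^-&=\max\{U^-_{m,n-1}-6\xi,\ U^-_{m-1,n}-\xi\},&
B^-&=\min\{U^-_{m,n-1}-\tfrac16h_{m,n}+7\xi,\ U^+_{m-1,n}+\xi\}.
\end{align*}
Finally, let $U^\pm_{m,n}$ be the solution of
\begin{equation}\label{eq:node}
LU+\Psi_{m,n}U=c^\pm(A^\pm-U),\qquad c^\pm=\frac{\nu_{m,n}}{6\,|A^\pm-B^\pm|}.
\end{equation}
Each node refers only to nodes with smaller $m+n$. Chains of dependence therefore have length at most $m+n$, although there are $mn$ nodes. This is what will make the cost polynomial.

\begin{proposition}\label{prop:grid}
The construction is well defined. For $m\ge0$ and $n\ge1$, with $\xi=\xi_{m,n}$,
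\begin{enumerate}
\item[(i)] $0\le\pm R^\pm_{m,n}\le\nu_{m,n}/6$ and $U^-_{m,n}\le U^+_{m,n}$;
\item[(ii)] $\|U^\pm_{m,n}-U^\pm_{m,n-1}\|\le8\xi$ and $\|h_{m,n}\|\le3\xi$.
\end{enumerate}
If also $m\ge1$, then
\begin{enumerate}
\item[(iii)] $0\le\psi^+_{m-1,n}-\psi^-_{m-1,n}\le\nu_{m,n}$ and $\frac16\nu_{m-1,n}\le\nu_{m,n}\le\frac32\nu_{m-1,n}$;
\item[(iv)] $2\xi\le\pm(A^\pm-B^\pm)\le14\xi$, and $U^\pm_{m,n}$ lies between $A^\pm$ and $B^\pm$, so that
\[
U^-_{m-1,n}-\xi\le U^\pm_{m,n}\le U^+_{m-1,n}+\xi;
\]
\item[(v)] $\|U^\pm_{m,n}-V\|\le4H^22^{-m}+2\xi$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $m=0$, (i) follows from $-1\le T(H)\le H$ and $-H\le T(-H)\le1$, and (ii) is immediate. We prove (i)--(iv) for $m,n\ge1$ by induction on $m+n$. Write $\nu=\nu_{m,n}$, $\nu'=\nu_{m,n-1}$, $h=h_{m,n}$ and $T'=P-\Psi_{m,n}$.

\emph{The tolerance.} Let $\Delta=\psi^+_{m-1,n}-\psi^-_{m-1,n}$, which is nonnegative by (i) and monotonicity. By \eqref{eq:nu},
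\begin{equation}\label{eq:nulocal}
\nu=\tfrac12\nu_{m-1,n}+\Delta-(R^+_{m-1,n}-R^-_{m-1,n}).
\end{equation}
So (i) gives $\Delta+\frac16\nu_{m-1,n}\le\nu\le\Delta+\frac12\nu_{m-1,n}$. Moreover $\Delta\le\nu_{m-1,n}$. For $m=1$ this holds because $\Delta\le2H$. For $m\ge2$ it holds because $\Psi_{m-1,n}$ takes values in $[\psi^-_{m-2,n},\psi^+_{m-2,n}]$. This proves (iii). By \eqref{eq:h} and (ii), $\|h\|\le(\frac32+16)\xi/8\le3\xi$.

\emph{Relation to the original operator.} If $v\le U^+_{m-1,n}+\xi$, then $\Psi_{m-1,n}(v-\xi)\le\psi^+_{m-1,n}$, so \eqref{eq:Psi} gives $\Psi_{m,n}v\ge\Psi_{m-1,n}(v-\xi)$. By (iv), if $m\ge2$, the function $v-\xi$ satisfies the same hypothesis at node $(m-1,n)$. We iterate, use $\sum_{i\le m}\xi_{i,n}\le2\xi$, and argue symmetrically from below:
\begin{equation}\label{eq:shift}
\begin{aligned}
\Psi_{m,n}v&\ge\Psi(v-2\xi)&&\text{if }v\le U^+_{m-1,n}+\xi,\\
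\Psi_{m,n}v&\le\Psi(v+2\xi)&&\text{if }v\ge U^-_{m-1,n}-\xi.
\end{aligned}
\end{equation}

We now treat the sign $+$. The other sign follows on replacing $Tv$ by $-T(-v)$, which replaces $U^\pm$ by $-U^\mp$ and preserves $\nu$ and $h$. Write $U'=U^+_{m,n-1}$, $A=A^+$ and $B=B^+$. We claim that
\begin{equation}\label{eq:prev}
(L+\Psi)(U'+4\xi)\ge0,\qquad (L+\Psi)(U'-4\xi)\le\nu'/6.
\end{equation}
For $n\ge2$ this follows from (i), (iv) and \eqref{eq:shift} at node $(m,n-1)$, whose scale is $2\xi$, together with $L1\ge0$. For $n=1$ it holds because $U'=0$, $4\xi\ge H$ and $\nu'>0$.

\emph{The gap between the barriers.} By (iv) at $(m,n-1)$, whose last inequality is trivial when $n=1$, and by (ii) at $(m-1,n)$,
\[
U^-_{m-1,n}-3\xi\le U'\le U^+_{m-1,n}+3\xi .
\]
Since $|h/6|\le\xi$, each term in the minimum defining $A$ exceeds each term in the maximum defining $B$ by at least $2\xi$. Also $A\le U'+6\xi$ and $B\ge U'-8\xi$. Hence $2\xi\le A-B\le14\xi$, and \eqref{eq:node} is well posed by Lemma \ref{lem:comp}.

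\emph{The upper barrier satisfies $A-T'A\ge0$.} At a state where $A=U^+_{m-1,n}+\xi$, we use $\Psi_{m,n}(U^+_{m-1,n}+\xi)=\psi^+_{m-1,n}$ and $R^+_{m-1,n}\ge0$ to get
\[
T'A\le T'(U^+_{m-1,n}+\xi)\le PU^+_{m-1,n}-\psi^+_{m-1,n}+\xi\le A.
\]
For each constant $t$, the map $v\mapsto Pv-\Psi(v+t)$ preserves order. So at a state where $A=U'+6\xi$, \eqref{eq:shift} and \eqref{eq:prev} give
\[
T'A\le PA-\Psi(A-2\xi)\le P(U'+6\xi)-\Psi(U'+4\xi)\le A.
\]

\emph{The lower barrier satisfies $B-T'B\le\nu/6$.} At a state where $B=U^-_{m-1,n}-\xi$, the mirror image of the first case above gives $B-T'B\le0$. Let $w=U'+h/6-7\xi$, and note that $w+2\xi\le U'-4\xi$. By \eqref{eq:shift},
\[
T'B\ge PB-\Psi(B+2\xi)\ge Pw-\Psi(w+2\xi)\ge Pw-\Psi(U'-4\xi).
\]
At a state where $B=w$, we use \eqref{eq:prev} and $Lh=\nu-\nu'$ to conclude that
\[
B-T'B\le Lw+\Psi(U'-4\xi)\le(L+\Psi)(U'-4\xi)+Lh/6\le\nu/6.
\]

The right side of \eqref{eq:node} equals $0$ at $U=A$ and $\nu/6$ at $U=B$. Lemma \ref{lem:comp} therefore gives $B\le U^+_{m,n}\le A$. This proves (iv) and (ii). By \eqref{eq:node} it also gives $0\le R^+_{m,n}\le\nu/6$. Since $R^-_{m,n}\le0\le R^+_{m,n}$, Lemma \ref{lem:comp} gives $U^-_{m,n}\le U^+_{m,n}$. The induction is complete.

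\emph{The error.} By \eqref{eq:nu} and $W\ge0$ we have $L^{-1}\nu_{m,n}\le\frac12L^{-1}\nu_{m-1,n}$, so $L^{-1}\nu_{m,n}\le12H^22^{-m}$. Also $LW_{m,n}\le R^+_{m,n}-R^-_{m,n}\le\nu_{m,n}/3$. Hence $W_{m,n}\le4H^22^{-m}$. By (i), (iv) and \eqref{eq:shift},
\[
(L+\Psi)(U^-_{m,n}-2\xi)\le0\le(L+\Psi)(U^+_{m,n}+2\xi).
\]
Lemma \ref{lem:comp} yields $U^-_{m,n}-2\xi\le V\le U^+_{m,n}+2\xi$, and (v) follows.
\end{proof}

\section{A Sampling Based Algorithm}\label{sec:sampling}
By Proposition \ref{prop:grid}(v), it suffices to reach a node with $m+n=O(\log(2H/\eps))$. We show that each increase of $m+n$ multiplies the cost by at most $(b+1)^{O(1)}$.

Below, $K$ denotes absolute constants. An exponent $q=O(\log(b+1))$ with $2^q\ge b+1$ is chosen in Section \ref{sec:solve}, and $a\lesssim a'$ means $a\le K^qa'$. A function $f$ has \emph{complexity $C$ at scale $s$} if, for all $x$ and all $\delta\in(0,1]$, we can estimate $f(x)$ with error at most $\delta s(x)$ in expected time $C\delta^{-q}$. The procedure need not know $s(x)$. Every call uses fresh randomness.

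\begin{proposition}\label{prop:cost}
There is an absolute constant $K_0\ge100$ such that, with $C_d=HK_0^{q(d+1)}$, the following have complexity $C_{m+n}$ wherever they are defined: $\vec U^\pm_{m,n}$ and $h_{m,n}$ at scale $\xi_{m,n}$, and $\nu_{m,n}$, $\psi^\pm_{m,n}$ and $R^\pm_{m,n}$ at scale $\nu_{m,n}$.
\end{proposition}

The proof occupies Sections \ref{sec:local}--\ref{sec:finish}. On the boundary of the grid all these quantities are explicit. Fix $m,n\ge1$, assume the claim for smaller values of $m+n$, and put $C=C_{m+n-1}$. We show that the quantities at $(m,n)$ have complexity $\lesssim C$, with constants that do not depend on $K_0\ge100$. Taking $K_0$ large then closes the induction. We keep the abbreviations $\xi,\nu,\nu',h$, fix one of the two signs, and drop it from the notation.

\subsection{Local Quantities}\label{sec:local}
By \eqref{eq:nulocal}, \eqref{eq:h} and Proposition \ref{prop:grid}(iii), $\nu$ has complexity $\lesssim C$ at scale $\nu$, and $h,A,B$ have complexity $\lesssim C$ at scale $\xi$.

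\begin{lemma}\label{lem:Psi}
At a state $x$, regard $\Psi_{m,n}$ as a function of $y\in\R^b$. It is Lipschitz in the maximum norm with constant $\nu(x)/(2\xi)$. Its value at any given $y$ can be estimated with error $\delta\nu(x)$ in expected time $\lesssim C\delta^{-q}$.
\end{lemma}
\begin{proof}
The integrand in \eqref{eq:Psi} has range at most $\nu(x)$. So the derivative in the direction $(1,\dots,1)$ is at most $\nu(x)/(2\xi)$. For a monotone function this bounds the Lipschitz constant in the maximum norm.

For $0\le i<m$, estimate $\psi^\pm_{i,n}(x)$ with accuracy parameter $\delta12^{i-m}/4$. Since $\nu_{i,n}\le6^{m-i}\nu$, these errors sum to at most $\delta\nu(x)/2$. Clipping is $1$-Lipschitz in each argument, so using the estimates in \eqref{eq:Psi} causes at most this error. The time is $2\sum_{i<m}C_{i+n}(4\cdot12^{m-i}/\delta)^q\lesssim C\delta^{-q}$.

It remains to compute $m$ nested one-dimensional averages. They involve only the points $y+t(1,\dots,1)$ with $|t|\le2\xi$, and all integrands are $1$-Lipschitz in $t$. Tabulate them successively, using running sums, on a mesh whose step divides $\xi_{1,n}$ and is at most $\delta H6^{-m}/m$. Since $\nu\ge12H6^{-m}$, the total quadrature error is below $\delta\nu(x)/2$. The time is $O(bm^248^m/\delta)\lesssim C\delta^{-q}$.
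\end{proof}

We do not estimate $U_{m,n}$ directly, since its range may be far larger than $\xi$. Instead we estimate the mixed difference
\[
D^*=U_{m,n}-\tilde U,\qquad \tilde U=U_{m-1,n}+U_{m,n-1}-U_{m-1,n-1}.
\]
The vector $(\tilde U,P_1\tilde U,\dots,P_b\tilde U)$ has complexity $\lesssim C$ at scale $\xi$. Equation \eqref{eq:node} says that
\begin{equation}\label{eq:D}
LD^*+\Gamma(D^*)=g,
\end{equation}
where
\[
\Gamma(D)=\Psi_{m,n}(\tilde U+D)+LU_{m-1,n}-c\,(A-\tilde U-D),\qquad g=LU_{m-1,n-1}-LU_{m,n-1}.
\]
The value $\Gamma(D)(x)$ is a function $\Gamma_x$ of $\vec D(x)$. We have
\begin{equation}\label{eq:facts}
\|D^*\|\le9\xi,\quad |\Gamma(D^*)|\le2\nu,\quad |g|\le2\nu',\quad
\frac{\nu}{84\xi}\le c\le\frac{\nu}{12\xi},\quad \mathrm{Lip}(\Gamma_x)\le\frac{\nu(x)}{\xi}.
\end{equation}
The first and fourth bounds follow from parts (ii) and (iv) of Proposition \ref{prop:grid}. The fifth then follows from Lemma \ref{lem:Psi}. For the second, write
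\[
\Gamma(D^*)=LU_{m-1,n}-LU_{m,n}=(\psi_{m,n}-\psi_{m-1,n})+(R_{m-1,n}-R_{m,n}).
\]
Each bracket is at most $\nu$ in absolute value, by (i) and (iii). The third bound is the second one at node $(m,n-1)$, except that $g=0$ when $n=1$.

Since $LU=R-\psi$ at earlier nodes, $g$ has complexity $\lesssim C$ at scale $\nu'$. Likewise, for $|y|\le23\xi$, we can estimate $\Gamma_x(y)$ with error $\delta\nu(x)$ in time $\lesssim C\delta^{-q}$. Lemma \ref{lem:Psi} handles its first term, and the second is $R_{m-1,n}-\psi_{m-1,n}$. The last is $\nu/6$ times a quotient with numerator in $[-46\xi,46\xi]$ and denominator in $[2\xi,14\xi]$. After projecting their estimates onto these ranges, the quotient is bounded and Lipschitz.

\subsection{Random Clocks}
By \eqref{eq:facts}, a trajectory should evaluate $\Gamma$ at a rate of about $\nu(x)/\xi$. This rate is unknown, and is too expensive to estimate at every step. We generate it by thinning in $m$ stages, so that the expensive stages are rarely reached. Let $\bar k=96H2^m/\xi$.

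\begin{lemma}\label{lem:clock}
There is a randomized \emph{trial} which, at a state $x$, returns $Y\ge0$ such that
\[
\bar k\,\E Y=1,\qquad \bar k\,\E Y^2\le\frac{\xi}{4\nu(x)},\qquad
\frac{4\nu(x)}{\xi}\le\bar k\Pr(Y>0)\le\frac{16\nu(x)}{\xi}.
\]
Its expected time, multiplied by $\bar k$, is $\lesssim C\nu(x)/\xi$. There is also a trial, with output $Y'$, that has the same properties with $\nu'$ in place of $\nu$.
\end{lemma}
\begin{proof}
Let $a_i=\nu_{i,n}(x)/(2\nu_{i-1,n}(x))\in[\frac1{12},1]$, so that $k:=\bar k\prod_{i=1}^ma_i=8\nu(x)/\xi$. Stage $i$ estimates the numerator and the denominator with accuracy parameter $2^{i-m}/K$. It projects their quotient onto $[\frac1{12},1]$ to obtain $\hat a_i$, taking $\hat a_i=1$ if the quotient is undefined. The deviation $|\hat a_i-a_i|$ is at most a constant times the sum of the two relative deviations. So we can arrange $\E|\hat a_i-a_i|\le2^{i-m-2}/12$.

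The trial passes stage $i$ with probability $\hat a_i$, and otherwise stops with $Y=0$. If it passes stages $1,\dots,m$, it returns $Y=1/(\bar k\prod_i\hat a_i)$. Then
\[
\bar k\,\E Y=1,\qquad \Pr(Y>0)=\prod_i\E\hat a_i,\qquad \bar k^2\,\E Y^2=\prod_i\E[1/\hat a_i].
\]
Both $\E[\hat a_i/a_i]$ and $\E[a_i/\hat a_i]$ are within $2^{i-m-2}$ of $1$, so their partial products lie in $[\frac12,2]$. This gives the stated bounds.

The probability of reaching stage $i$ is at most $2\cdot12^{m-i+1}k/\bar k$. That stage costs $\lesssim C$ if $i=m$, and $\lesssim C_{i+n}2^{q(m-i)}$ if $i<m$. Because $K_0\ge100$, the sum over $i$ is geometric and is $\lesssim Ck/\bar k$. For $\nu'$, use column $n-1$ in the same way.
\end{proof}

A \emph{run} from $x$ is the following continuous-time process, which can be simulated through its sequence of events.
\begin{itemize}
\item At rate $1$ the state moves. With probability $p_j(x)$ it jumps to a draw from $P_j(\cdot|x)$, and with the remaining probability the run dies.
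\item At rate $\bar k$ a trial for $\nu'$ is made. If $Y'>0$, the current state and $Y'$ are recorded as a pair $(x_i,Y'_i)$.
\item At rate $\bar k$ a trial for $\nu$ is made. If $Y>0$, the run ends, at a state $x_*$ with weight $Y$.
\end{itemize}
Terms involving $x_*$ are read as zero if the run dies. Let $\rho(x)=\bar k\Pr(Y>0)$ and $G=(L+\rho)^{-1}$. Then $Gf(x)$ is the expected time integral of $f$ over a run from $x$. Consequently
\begin{equation}\label{eq:run}
\E f(x_*)=G(\rho f),\qquad \E[Yf(x_*)]=\E\sum_iY'_if(x_i)=Gf.
\end{equation}
In particular $G\rho\le1$. Using $\rho\ge4\nu/\xi$, $\nu'=\nu-Lh$ and $GLh=h-G(\rho h)$, we obtain
\begin{equation}\label{eq:G}
G\nu\le\xi/4,\qquad G\nu'\le\xi/4+2\|h\|\le7\xi.
\end{equation}
Lemma \ref{lem:clock} and the Markov property then give
\begin{equation}\label{eq:mom}
\E\big[Y\nu(x_*)\big]^2\le\tfrac\xi4G\nu\le\xi^2,\qquad
\E\Big[\sum_iY'_i\nu'(x_i)\Big]^2\le\tfrac\xi4G\nu'+2\|G\nu'\|^2\le100\xi^2.
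\end{equation}
By \eqref{eq:G} and Lemma \ref{lem:clock}, a run records at most $112$ pairs in expectation, and its trials cost $\lesssim C$. Its moves cost $O(bH)\lesssim C$.

\subsection{Solving One Equation}\label{sec:solve}
\begin{lemma}\label{lem:solve}
For a suitable $q=O(\log(b+1))$, depending only on $b$, the vector $\vec D^*$ has complexity $\lesssim C$ at scale $\xi$.
\end{lemma}
\begin{proof}
\emph{An exact iteration.} For a function $E$, consider the map
\[
\Phi_E(D)=G\big(\rho E-\Gamma(D)+g\big).
\]
By \eqref{eq:facts} and \eqref{eq:G}, it is a $\frac14$-contraction. Its fixed point $JE$ solves $LD+\Gamma(D)+\rho D=g+\rho E$. For a constant $t\ge0$, \eqref{eq:D} shows that the left side at $D^*+t$ is at least $g+\rho D^*+(c+\rho)t$, and symmetrically at $D^*-t$. Since $\rho\le1344\,c$, Lemma \ref{lem:comp} gives
\begin{equation}\label{eq:J}
\|JE-D^*\|\le\tfrac{1344}{1345}\|E-D^*\|.
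\end{equation}
We shall apply $\Phi_E$ repeatedly and reset $E$ every seven steps. Put
\[
[\ell]=7\lfloor\ell/7\rfloor,\qquad \kappa=(1-\tfrac1{4000})^{1/7},\qquad \delta_\ell=10^{-4}\kappa^\ell.
\]

\emph{The sampled iteration.} We define random variables $X_\ell$ attached to a run, deterministic functions $D_\ell(x)=\E_xX_\ell$, and unbiased estimators $\hat D_\ell(x)$ of the vectors $\vec D_\ell(x)$. Start with $X_0=0$ and $\hat D_0=0$. For $\ell\ge1$, coordinate $0$ of $\hat D_\ell(x)$, written $\hat D_\ell^0(x)$, is
\[
\sum_{j=1}^\ell\big(\text{average of }N_j\text{ independent copies of }X_j-X_{j-1}\big),\qquad N_j=K_1(b+1)4^{\ell-j}.
\]
Here $K_1$ is a large absolute integer, and each copy evaluates $X_j$ and $X_{j-1}$ on one common run from $x$. Coordinate $i\ge1$ is defined likewise, with each run starting at a fresh draw from $P_i(\cdot|x)$. Next, set
\[
X_{\ell+1}=\hat D^0_{[\ell]}(x_*)-Y\,\hat\Gamma_{x_*}\big(\clip(\hat D_\ell(x_*);-23\xi,23\xi)\big)+\sum_iY'_i\,\hat g(x_i),
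\]
where $\hat\Gamma$ and $\hat g$ are the estimates of Section \ref{sec:local} with accuracy parameter $\delta_\ell$.

We prove by induction on $\ell$ that
\begin{equation}\label{eq:ind}
\|D_\ell-D^*\|\le14\kappa^\ell\xi,\qquad \E|\hat D_\ell(x)-\vec D_\ell(x)|^2\le\delta_\ell^2\xi^2,
\end{equation}
with $9$ in place of $14$ when $7$ divides $\ell$. This holds for $\ell=0$. Suppose that it holds up to $\ell$.

\emph{Bias.} We have $\|D_\ell\|\le23\xi$, so clipping does not increase the error of $\hat D_\ell$. The factor multiplying $Y$ thus estimates $\Gamma(D_\ell)(x_*)$ with error at most $2\delta_\ell\nu(x_*)$. By \eqref{eq:run} and \eqref{eq:G},
\[
\|D_{\ell+1}-\Phi_{D_{[\ell]}}(D_\ell)\|\le8\delta_\ell\xi,
\]
and the same bound holds at earlier indices. Let $s=[\ell]$, $i=\ell+1-s\in\{1,\dots,7\}$, and $e=\|D_s-D^*\|\le9\kappa^s\xi$. By \eqref{eq:J}, $\|D_s-JD_s\|\le2e$. The contraction property of $\Phi_{D_s}$ now gives
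\[
\|D_{\ell+1}-D^*\|\le\big(\tfrac{1344}{1345}+2\cdot4^{-i}\big)e+\tfrac43\cdot8\delta_s\xi.
\]
This is at most $14\kappa^{\ell+1}\xi$. For $i=7$ the bracket is below $1-\frac1{2000}$, and the bound is at most $9\kappa^{\ell+1}\xi$.

\emph{Variance.} On the same run define
\[
X^*=D^*(x_*)-Y\,\Gamma(D^*)(x_*)+\sum_iY'_ig(x_i).
\]
Condition on the run and apply Minkowski's inequality. By \eqref{eq:facts} and \eqref{eq:ind}, for $0\le j\le\ell+1$ the conditional root mean square of $X_j-X^*$ is at most
\[
K\kappa^j\Big(\xi+Y\nu(x_*)+\sum_iY'_i\nu'(x_i)\Big).
\]
By \eqref{eq:mom}, $\E(X_j-X_{j-1})^2\le K\kappa^{2j}\xi^2$ from every starting state, where $K$ does not depend on $K_1$ or $q$. Summing variances over the levels and the $b+1$ coordinates, we get
\[
\E|\hat D_{\ell+1}-\vec D_{\ell+1}|^2\le\frac{K\xi^2}{K_1}\sum_{j\le\ell+1}\kappa^{2j}4^{j-\ell-1}\le\frac{2K}{K_1}\kappa^{2(\ell+1)}\xi^2.
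\]
For $K_1$ large this completes the proof of \eqref{eq:ind}.

\emph{Time.} Let $t_\ell$ be the supremum, over starting states, of the expected time to generate a run and evaluate $X_\ell$. The recursive calls occur only at the single state $x_*$. Hence
\[
t_{\ell+1}\le K_2(b+1)^2\sum_{j=1}^\ell4^{\ell-j}t_j+C'\kappa^{-q\ell},
\]
where $K_2$ is absolute and $C'\lesssim C$. Choose $q=O(\log(b+1))$ with $\kappa^{-q}\ge8+4K_2(b+1)^2$. Induction gives $t_\ell\le2C'\kappa^{-q\ell}$, so $\hat D_\ell$ costs $\lesssim C\kappa^{-q\ell}$. By \eqref{eq:ind}, it estimates $\vec D^*$ with error at most $15\kappa^\ell\xi$. Take the least $\ell$ with $15\kappa^\ell\le\delta$.
\end{proof}

\subsection{Completing the Proofs}\label{sec:finish}
\begin{proof}[Proof of Proposition \ref{prop:cost}]
By Lemma \ref{lem:solve}, $\vec U_{m,n}$ has complexity $\lesssim C$ at scale $\xi$. Lemma \ref{lem:Psi} then gives the same bound for $\psi_{m,n}$ at scale $\nu$. The residual $R_{m,n}=c(A-U_{m,n})$ is estimated like the last term of $\Gamma$. The functions $\nu$ and $h$ were treated in Section \ref{sec:local}.
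\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $m=\lceil\log_2(16H^2/\eps)\rceil$ and $n=3m+\lceil\log_2(4H/\eps)\rceil$. Then $\xi_{m,n}\le\eps/4$, and Proposition \ref{prop:grid}(v) gives $\|U^+_{m,n}-V\|\le3\eps/4$. Estimate $\vec U^+_{m,n}(x)$ with $\delta=1$. By Proposition \ref{prop:cost}, the expected time is $HK_0^{q(m+n+1)}=(2H/\eps)^{O(\log(b+1))}$.

For the policy, at each visited state estimate $\vec V(x)$ afresh with error $\eps/(2H)$, and play an action that attains the maximum in $F_x$ at the estimate. This is a stationary randomized policy $\pi$. Its robust Bellman operator $T^\pi$ is a $\beta$-contraction and satisfies $0\le V-T^\pi V\le\eps/H$. So its fixed point, the robust value of $\pi$, is within $\eps$ of $V$.
\end{proof}

\section{Remarks on Assumption \ref{ass:dom}}
We now drop the assumption, and then show that the resulting exponents cannot be improved.

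\subsection{General Robust MDPs}
For any robust MDP, let $\bar\theta_j(x)$ be a known upper bound on $\theta_j$ over all actions and all choices of nature at $x$. Let $\chi\ge1$ be a known upper bound on $\sum_j\bar\theta_j(x)$. Thus $\chi$ measures how far the two players can redirect the process. The ability to terminate it does not increase $\chi$. Assumption \ref{ass:dom} holds if $\gamma\chi<1$.

\begin{corollary}\label{cor:general}
Let $\eps\in(0,1]$. The optimal robust value of a given state can be estimated with error $\eps$ in expected time
\begin{enumerate}
\item[(a)] $(2\tau\chi^\tau/\eps)^{O(\log(b+1))}$, for a problem with $\tau$ stages, $\gamma\le1$, and possibly time-dependent data;
\item[(b)] $(2H/\eps)^{O((1+\Lambda)\log(b+1))}$, for a discounted problem, where now $H=1/(1-\gamma)$ and $\Lambda=H\ln\chi$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $V_t$ be the value at stage $t$, with $V_\tau=0$, and let $a=\chi(1+1/\tau)$. On the states $(t,x)$, the function $a^{t-\tau}V_t(x)$ solves the Bellman equation with
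\[
\tilde F_{(t,x)}(y)=a^{t-\tau}F_{t,x}(a^{\tau-t-1}y)\quad(t<\tau),\qquad \tilde F_{(\tau,x)}=0.
\]
These functions satisfy $|\tilde F(0)|\le1$ and \eqref{eq:dom}, with weights $\bar\theta_j/a$ and $\beta=\tau/(\tau+1)$. Apply Theorem \ref{thm:main} with accuracy $\eps a^{-\tau}\ge\eps\chi^{-\tau}/3$.

(b) Truncation after $\tau=\lceil H\ln(2H/\eps)\rceil$ stages changes the value by at most $\eps/2$. Apply (a), noting that $\chi^\tau\le e^\Lambda(2H/\eps)^\Lambda$.
\end{proof}

\subsection{Lower Bounds}
The next result holds already for policy evaluation, and even if the planner knows everything except the rewards of absorbing states.

\begin{theorem}\label{thm:lower}
Let $\gamma\in[\frac12,1)$, $H=1/(1-\gamma)$ and $\eps\le H/3$. Consider algorithms that return $V(x)$ to within $\eps$ with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass:dom} with $\beta=\gamma$ and $b\ge20$, the worst-case expected time is at least
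\[
\tfrac1{10}\,(b/20)^{\lfloor\log_{40}(H/(3\eps))\rfloor}.
\]
\item[(b)] For $b=3$, $\chi\in(1,2]$ and $\Lambda=H\ln\chi$, it is at least $\frac13\,2^{\lfloor(\Lambda/2)\ln(H/(3\eps))\rfloor}$.
\end{enumerate}
\end{theorem}

Part (a) uses secret sharing by linear codes \cite{massey}. Part (b) adapts the tree example of \cite{kmn}.

\begin{proof}
(a) Let $s=\lfloor b/2\rfloor$ and $d=\lfloor s/10\rfloor+1>b/20$. A Hamming ball of radius $d-1$ in $\mathbb F_2^s$ has at most $2^{0.47s}$ points. By the Gilbert--Varshamov bound \cite{ms}, there is a linear code with minimum distance at least $d$ and at least $2^{0.53s}$ words. Let $\cC$ be its dual. Any $d-1$ coordinates of a uniform word from a coset of $\cC$ are uniform. Since $|\cC|\le2^{0.47s}$, the balls of radius $d-1$ around $\cC$ do not cover $\mathbb F_2^s$. So some $z^*$ has $\dist(z^*,\cC)\ge d$.

Take a tree of depth $k=\lfloor\log_{40}(H/(3\eps))\rfloor$ in which each inner state has children $(i,a)\in\{1,\dots,s\}\times\mathbb F_2$. Nature picks $w\in\cC$. The process moves to each child $(i,w_i)$ with probability $1/(2s)$, and otherwise terminates. Leaves are absorbing. Assumption \ref{ass:dom} holds, with weights $\gamma/(2s)$ at inner states.

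Give the states hidden types in $\{0,1\}$. A state of type $\sigma$ independently draws $z$ uniformly from $\cC+\sigma z^*$, and its child $(i,a)$ receives type $z_i+a$. The reward of a leaf is its type, and other rewards are zero. Suppose that children of types $0$ and $1$ have values $v$ and $v+\Delta$. Then their parent has value
\[
\frac{\gamma v}2+\frac{\gamma\Delta}{2s}\dist(z,\cC)=\frac{\gamma v}2+\sigma\,\frac{\gamma\Delta}{2s}\dist(z^*,\cC).
\]
The gap is $H$ at the leaves and shrinks by a factor of at most $40$ per level. So it is at least $3\eps$ at the root, and the algorithm must determine the type of the root.

We claim that the types of any set of fewer than $d^k$ leaves have a law that does not depend on the type of the root. This is trivial for $k=0$. For $k\ge1$, call $i$ heavy if the subtree of $(i,0)$ or of $(i,1)$ contains at least $d^{k-1}$ of these leaves. Given $z$, the subtrees are independent. By induction, the law in question depends on $z$ only through its heavy coordinates. There are fewer than $d$ of these, so they are uniform under both types. This proves the claim.

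Hence an adaptive algorithm that inspects fewer than $d^k$ leaves guesses a uniformly random root type with probability $1/2$. An algorithm with expected time below $d^k/10$ could be stopped before it inspects $d^k$ leaves, and would still succeed with probability at least $2/3-1/10$. This is a contradiction.

(b) Take a binary tree of depth $k=\lfloor(\Lambda/2)\ln(H/(3\eps))\rfloor$, with absorbing leaves and zero reward elsewhere. At an inner state, the process moves with probability $\omega=\chi-1$ to a child chosen by nature, and otherwise stays. The root's value is $\lambda^k$ times the least value of a leaf, where $1/\lambda=1+1/(\gamma\omega H)\le e^{2/\Lambda}$. Compare the instance whose leaf rewards are all $1$ with the instance in which one uniformly random leaf has reward $0$. Their values differ by $H\lambda^k\ge3\eps$. To distinguish them, the algorithm must inspect that leaf with probability at least $1/3$. On the first instance it therefore inspects at least $2^k/3$ leaves in expectation.
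\end{proof}

So for $b\ge20$, $\beta\ge\frac12$ and small $\eps$, the worst-case complexity of dominated robust MDPs is $(H/\eps)^{\Theta(\log b)}$. If $b$ grows, domination alone does not give a polynomial bound, and further structure such as features is needed.

\section{Applications}
We now specialize the results to stopping problems and to the option model of \cite{txm}. Since $\cX$ is arbitrary, the state may always include the entire history.

\subsection{Optimal Stopping Problems}
In a robust stopping problem, one action terminates the process and the other continues it. As observed in \cite[Proposition 6]{txm}, Assumption \ref{ass:dom} then needs to be checked only for the second action. So Theorem \ref{thm:main} applies to every stopping problem covered there, and for fixed $b$ it gives a stopping rule within $\eps$ of the true optimum in polynomial time. Nature may also alter the termination probability freely, as when default risk is uncertain.

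The case $b=1$ of \eqref{eq:dom} is already broad. It contains every nested expectation
\[
V_t=f_t\big(X_t,\ \E[V_{t+1}\mid X_t]\big),\qquad t<\tau,\qquad V_\tau=0,
\]
in which $X$ is a Markov process that can be simulated, $|f_t(x,0)|\le1$, and $f_t(x,\cdot)$ is nondecreasing and $1$-Lipschitz. The proof of Corollary \ref{cor:general}(a) evaluates it in time $(2\tau/\eps)^{O(1)}$. Ordinary stopping and zero-sum stopping games are examples in which $f_t$ has one and two kinks. The estimator of Syed and Wang \cite{syed} has a much better exponent of $\eps$, but treats the depth $\tau$ as a constant.

\subsection{Option Pricing}
In the model of \cite{txm}, a price moves up or down in each of $\tau$ periods, and the probability of an up move lies in an interval $[p_-,p_+]$. We may let the payoff, the sizes of the moves and the interval depend on the whole path, so that there are about $2^\tau$ states. Suppose that payoffs lie in $[0,1]$ and that $p_+-p_-\le\omega$ everywhere. Then $b=2$, and we may take $\chi=1+\omega$. By Corollary \ref{cor:general}(a), the robust price of the American option is computable with error $\eps$ in expected time
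\[
\big(2\tau e^{\omega\tau}/\eps\big)^{O(1)}.
\]
This is polynomial whenever $\omega=O((\log\tau)/\tau)$. The same number of simulator calls suffices for any number of assets, if the two moves are replaced by two market regimes with an uncertain mixing weight.

\section{Conclusion}
The domination condition of Tamar, Xu and Mannor does more than stabilize projected value iteration. It makes robust planning possible in time $(2H/\eps)^{O(\log(b+1))}$ on any state space, with no approximation error from features, and this exponent is optimal up to a constant factor. Three questions remain. The constant is far too large for practice. When $b$ and $\Lambda$ both grow, the exponent is only located between the orders $\Lambda+\log b$ and $(1+\Lambda)\log b$. Finally, our lower bounds use specially designed uncertainty sets, and particular families of sets may be easier.

\end{document}
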